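# A Sublinear Approximation for Capacitated Network Design with Arbitrary Capacities and Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of *capacitated network design* is an undirected multigraph $G$ on $n$ vertices, with a cost and a capacity for each edge and a demand for each pair of vertices. The task is to buy a cheapest set of edges in which the minimum cut between each pair meets its demand. Carr, Fleischer, Leung and Phillips approximated this problem within $\beta(G)+1$, where $\beta(G)$ is the size of a largest bond and can be of order $n^2$. Their knapsack cover relaxation has IP/LP ratio $\Omega(n)$, so no comparison with it can give a sublinear guarantee.

We give a randomized algorithm, running in expected polynomial time, whose solution always costs $O(n^{10/11}\log n)$ times the optimum. Capacities and demands may be arbitrary integers written in binary, and their magnitudes do not enter the guarantee. This improves on $\beta(G)+1$ whenever $\beta(G)$ grows faster than $n^{10/11}\log n$. We also obtain the guarantee $O(k^9\log^6 n)$ when some optimal solution has at most $k$ edges of positive cost.

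## 1 Introduction

Communication and pipeline networks are assembled from links whose capacities differ by many orders of magnitude. A designer who must guarantee a level of service between two sites cannot round these capacities, since a cut that falls short by one unit is still inadequate. This paper asks how well such networks can be designed when nothing is assumed about the numbers involved.

In the *capacitated network design problem* we are given an undirected multigraph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges. Each edge has a rational cost $c(e)\ge0$ and a positive integer capacity $u(e)$, and each pair of vertices has an integer demand $D_{st}\ge0$. For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. Let $D(X)$ be the largest demand of a pair separated by $X$, or $0$ if there is no such pair. The problem is

$$\text{(IP1)}\qquad \min\Big\{\sum_{e\in E}c(e)x(e)\ :\ \sum_{e\in\delta(X)}u(e)x(e)\ge D(X)\ \ \forall X\subseteq V,\quad x\in\{0,1\}^E\Big\}.$$

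We assume that IP1 is feasible and that its optimum OPT is positive; both conditions are easy to test. We write $D_{\max}$ for the largest demand. Logarithms are to base 2.

**1.1 Previous Work.** With unit capacities, Jain [10] gives a 2-approximation. For general capacities, Goemans et al. [5] obtain $O(\min\{m,D_{\max}\})$. Carr, Fleischer, Leung and Phillips [2] add knapsack cover (KC) inequalities to the relaxation of IP1 and obtain $\beta(G)+1$. Here a *bond* is a minimal edge set that disconnects a pair with positive demand, and $\beta(G)$ is the largest size of a bond in the underlying simple graph.

The parameter $\beta(G)$ is quadratic in $n$ for complete graphs, and can be linear even for series-parallel graphs. Since there are fewer than $2^n$ cuts, the rounding of Kolliopoulos and Young [12] bounds the IP/LP ratio of the KC relaxation by $O(n)$. Chakrabarty, Chekuri, Khanna and Korula [3] show that this ratio is $\Omega(n)$, already for one demand pair. Both they and Hajiaghayi, Khandekar, Kortsarz and Nutov [8] point out that no $o(m)$-approximation is known. The single-pair problem is as hard to approximate as label cover [4].

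Better guarantees exist in special cases. When all pairs of vertices have the same demand, there is an $O(\log n)$-approximation [3]. For source location [13] and for a connected single-sink variant [8], the guarantees contain the logarithm of the total demand. For general inputs that logarithm can exceed $n$.

**1.2 Our results.** We approximate IP1 within $O(n^{10/11}\log n)$ on every instance (Theorem 4.1). To our knowledge, this is the first guarantee for the general problem that is sublinear in $n$. If some optimal solution has at most $k$ edges of positive cost, we obtain $O(k^9\log^6n)$ (Theorem 3.4). Both algorithms meet every demand exactly and run in expected polynomial time.

Running the algorithm of [2] alongside ours gives the guarantee $\min\{\beta(G)+1,\ O(n^{10/11}\log n)\}$. We claim no improvement for graphs with small bonds, and we have not tried to optimize the exponents.

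When the optimum has few expensive edges, the largest unmet demand can be lowered by a polynomial factor at modest cost. Repeating that step would pay once for every order of magnitude of $D_{\max}$. Section 2 avoids this for a single commodity: it derives valid inequalities under which one random sample of edges serves all orders of magnitude at once. Section 3 reduces arbitrary demands to a few single-commodity problems. Section 4 handles optimal solutions with many inexpensive edges.

We use the ellipsoid method in the manner of [2], in the following form.

FACT 1.1 (see [7, Theorem 6.4.1]). *Let $\Pi$ be the convex hull of a set of 0/1 vectors. Suppose that a procedure, given any rational point, either succeeds or returns an inequality that is valid for $\Pi$ and violated by the point. Suppose also that these inequalities have polynomial encoding length. Then with polynomially many calls one can either obtain a success or conclude that $\Pi$ is empty.*

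## 2 Strengthening the LP for One Commodity

In this section we study a transshipment problem, to which IP1 will later be reduced.

**2.1 Systems and deficits.**

DEFINITION 2.1. *A* system $\mathcal N$ *on $V$ consists of:*

- *two distinct poles $p,q\in V$;*
- *an integer vector $b$ with $b(V)=0$;*
- *the cut function $f$ of an undirected graph with integer capacities;*
- *a set $A$ of arcs that includes $(v,p)$ and $(q,v)$ for all $v$.*

*A set $X$ is* closed *if no arc leaves it. Its* deficit *is $\operatorname{def}(X)=b(X)-f(X)$. A closed set of positive deficit is* deficient. *The largest deficit of a closed set is denoted $\Delta(\mathcal N)$.*

The sets $\emptyset$ and $V$ are closed and have deficit $0$. Every other closed set contains $p$ and not $q$. We write $\mathcal N+S$ for the system obtained by adding edges $S$ to the graph, or arcs $S$ to $A$. A purchase of capacity is a *completion* if it makes $\Delta=0$.

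Write $v\to w$ if every deficient set that contains $v$ also contains $w$. This relation is a preorder, and we call its equivalence classes *atoms*. It can only grow when edges or arcs are added. Both $\Delta$ and $\to$ can be found by minimum cut computations. The relation plays the role that abundant arcs play in strongly polynomial flow algorithms [14].

Deficits are supermodular. If $f(Y,Z)$ denotes the capacity between disjoint sets $Y$ and $Z$, then

$$\operatorname{def}(X\cap Y)+\operatorname{def}(X\cup Y)=\operatorname{def}(X)+\operatorname{def}(Y)+2f(X\setminus Y,Y\setminus X).\tag{2.1}$$

LEMMA 2.2. *Let $M\ge\Delta(\mathcal N)$, let $I$ and $J$ be nonempty, and let $X_{ij}$ ($i\in I$, $j\in J$) be closed sets of deficit at least $M-\eta$. Then $\bigcup_i\bigcap_jX_{ij}$ is closed and has deficit at least $M-|I||J|\eta$.*

*Proof.* The function $M-\operatorname{def}$ is nonnegative and submodular on closed sets. It is therefore subadditive under both union and intersection. ■

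**2.2 Lowering the deficit.** Fix a budget $\tau>0$ and an integer $k$ with $1\le k\le n$. Two kinds of edges are on offer. A *large* edge costs at least $\tau/k$ and must be bought whole. Of a *divisible* edge we may buy any integer number of capacity units, up to a limit, at a fixed price per unit.

LEMMA 2.3. *Let $\Delta=\Delta(\mathcal N)>0$. In polynomial time we can either certify that no completion costs at most $\tau$, or lower the largest deficit to at most $(1-\frac1{5k^2})\Delta$ at cost at most $(2k+1)\tau$. If there are no divisible edges, the purchase costs at most $\tau$, and so has at most $k$ edges.*

*Proof.* Let $\theta=\lceil\Delta/(5k^2)\rceil$. Form a digraph on $V$ with two kinds of arcs.

- Each ordered pair $(v,w)$ is an arc. Its length is the least cost of divisible capacity after which every closed set containing $v$ and not $w$ has deficit at most $\Delta-\theta$. The length is infinite if this is impossible.
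- Each large edge $e$ with $u(e)\ge\theta$ gives two opposite arcs of length $c(e)$.

The first kind of length is a minimum-cost flow value. Give the arcs of $A$ infinite capacity. For each vertex $a$, add a free arc $(v,a)$ of capacity $b^+(a)$ and a free arc $(a,w)$ of capacity $b^-(a)$. The $v$–$w$ cut given by a closed set $X$ then has capacity $b^+(V)-\operatorname{def}(X)$. So we need a flow of value $b^+(V)-\Delta+\theta$, and an integral optimum exists.

Take a shortest $p$–$q$ path and make all its purchases, buying the largest requested amount of each divisible edge. Some arc of the path leaves each closed set other than $\emptyset$ and $V$. Hence all deficits fall to at most $\Delta-\theta$.

It remains to bound the length of this path when a completion $O$ of cost at most $\tau$ exists. Let $Z$ consist of $p$, $q$ and the ends of the at most $k$ large edges of $O$. Keep only those arcs within $Z$ that come from large edges of $O$, or for which the divisible part of $O$ suffices. Let $I$ be the set of vertices reachable from $p$ along these arcs.

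Suppose $q\notin I$, and add the divisible part of $O$ to $\mathcal N$. For all $v\in I$ and $w\in Z\setminus I$, some closed set $X_{vw}$ contains $v$, avoids $w$, and has deficit at least $\Delta-(\theta-1)$. Lemma 2.2 gives a closed set $X$ with $X\cap Z=I$ and deficit at least $\Delta-(k+1)^2(\theta-1)$. Each large edge of $O$ that crosses $X$ has capacity at most $\theta-1$. Since
$$\big((k+1)^2+k\big)(\theta-1)\le5k^2(\theta-1)<\Delta,$$
the set $X$ is deficient in $\mathcal N+O$, a contradiction.

So there is a $p$–$q$ path with at most $2k+1$ arcs, each of length at most $\tau$. Without divisible edges, its length is at most the cost of $O$. ■

**2.3 Anchors.** For the rest of Section 2, all edges on offer are large.

Given a system $\mathcal N$, form a digraph with an arc $(v,w)$ of length $0$ whenever $v\to w$. For each unbought edge $g$ with $u(g)\ge\Delta(\mathcal N)$, add two opposite arcs of length $c(g)$. An edge $e$ *can be anchored* to a vertex $a$ if each end of $e$ has paths to and from $a$ of length at most $\tau$.

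Let $P(e)$ be the set of edges used by these four paths. It costs at most $4\tau$. A set that is still deficient after $P(e)$ is bought respects $\to$ and is crossed by no edge of $P(e)$. Such a set therefore has $a$ and both ends of $e$ on the same side.

The next lemma says that any approximate completion provides anchors for the part of an exact completion that matters at the present order of magnitude.

LEMMA 2.4. *Let $O$ be a completion of $\mathcal N$ of cost at most $\tau$, let $\epsilon>0$, and let $S$ be a set of edges disjoint from $O$ with $\Delta(\mathcal N+S)\le\epsilon$. There is $O'\subseteq O$ with $\Delta(\mathcal N+O')\le3n^3\epsilon$ such that, in $\mathcal N+S$, every edge of $O'$ can be anchored to an end of an edge of $S$.*

*Proof.* Consider the digraph formed by the relation $\to$ of $\mathcal N+S$ and by both orientations of the edges of $O$ with capacity at least $\epsilon$. Order its strong components $C_1,\dots,C_r$ so that no arc leaves any of the sets $Y_i=C_1\cup\dots\cup C_i$, and put $Y_0=\emptyset$.

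Call a component *marked* if it contains an end of an edge of $S$. Let $O'$ consist of the edges of $O$ that have both ends in one marked component. A simple path within a component has length at most $c(O)\le\tau$, so these edges can be anchored as claimed.

Write $\operatorname{def}$, $\operatorname{def}_S$ and $g$ for the deficits in $\mathcal N$, $\mathcal N+S$ and $\mathcal N+O'$. Let $0<i<r$. For all $v\in Y_i$ and $w\notin Y_i$, some deficient set $X_{vw}$ of $\mathcal N+S$ contains $v$ and not $w$, and $Y_i=\bigcup_v\bigcap_wX_{vw}$. By Lemma 2.2 with $M=\eta=\epsilon$, the set $Y_i$ is closed and $\operatorname{def}_S(Y_i)\ge-n^2\epsilon/4$.

Every edge of $O$ that crosses $Y_i$ has capacity below $\epsilon$, so $\operatorname{def}(Y_i)\le k\epsilon$. No edge of $O'$ crosses $Y_i$. It follows that
$$g(Y_i)\ge-n^2\epsilon,\qquad u(S\cap\delta(Y_i))=\operatorname{def}(Y_i)-\operatorname{def}_S(Y_i)\le n^2\epsilon .$$
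Both bounds also hold for $i=0$.

Now let $X$ be closed, and put $X_i=Y_{i-1}\cup(X\cap Y_i)$. Applying (2.1) to $X\cap Y_i$ and $Y_{i-1}$, and summing over $i$, gives
$$g(X)\le\sum_{i=1}^r\big(g(X_i)-g(Y_{i-1})\big).$$

If $C_i$ is marked, every edge of $O\setminus O'$ that crosses $X_i$ joins two different components, and so has capacity below $\epsilon$. Thus $g(X_i)\le k\epsilon$. If $C_i$ is unmarked, the same edges of $S$ cross $X_i$ and $Y_{i-1}$. Thus $g(X_i)\le\operatorname{def}(X_i)\le\epsilon+n^2\epsilon$. Each term of the sum is therefore at most $3n^2\epsilon$. ■

**2.4 From small deficits to exact implications.** We next show that random approximate solutions force a *fixed* new pair into the relation $\to$. The proof uses the familiar recursive partitioning along sparse cuts [11]. Let $t=\lceil16\log n\,\ln(4n)\rceil$.

LEMMA 2.5. *Let $\Delta=\Delta(\mathcal N)>0$. Let $R$ be a random set of arcs that always satisfies $\Delta(\mathcal N+R)\le\Delta/n^4$, and let $R_1,\dots,R_t$ be independent copies of $R$. There is a pair $(v,w)$ such that $v\to w$ fails in $\mathcal N$, but holds in $\mathcal N+R_1+\dots+R_t$ with probability at least $3/4$.*

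*Proof.* Put $\epsilon=\Delta/n^4$. Add to $A$ all pairs $(v,w)$ with $v\to w$. This changes none of the families of deficient sets in the statement.

Suppose first that the capacity between two vertices $v,w$ is at least $\epsilon$, and that neither $v\to w$ nor $w\to v$ holds in $\mathcal N$. One of the two must hold in $\mathcal N+R$. Otherwise two deficient sets separate $v$ and $w$ in opposite directions, and (2.1) yields a closed set of deficit above $\epsilon$. So one direction has probability at least $1/2$ for each copy, and we are done because $t\ge2$.

Otherwise, any two vertices joined by capacity at least $\epsilon$ are comparable. If $v\to w$, the indicator that a closed set $X$ separates $v$ and $w$ is $[w\in X]-[v\in X]$. We can therefore absorb these capacities into $b$. This gives a vector $b'$ on the atoms, with $b'(V)=0$, such that every closed $X$ satisfies
$$\operatorname{def}(X)\le b'(X)\le\operatorname{def}(X)+n^2\epsilon/4 .$$
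Put $\mu(\alpha)=|b'(\alpha)|$ for each atom $\alpha$, and let $2M$ be the total of $\mu$. Then $M\ge\Delta$.

Let $\eta=n^2\epsilon$. Every closed set of $\mathcal N+R$ has $b'(X)\le\eta$. By the max-flow min-cut theorem, there is a shipment plan $\pi$, depending on $R$, with these properties:

- it ships from atoms with $b'>0$ to atoms with $b'<0$ that are reachable along $A\cup R$;
- each atom $\alpha$ sends or receives at most $\mu(\alpha)$;
- the total amount shipped is at least $M-\eta$.

No shipment leaves a closed set $X$ of $\mathcal N+R$. Hence $b'(X)$ is at most $\eta$ minus the amount entering $X$, and less than $\eta$ enters any deficient set. So two atoms with a shipment of at least $\eta$ between them lie in one atom of $\mathcal N+R$. Delete all smaller shipments from $\pi$. The remaining total is at least $M-\eta(1+n^2/4)\ge M/2$.

Regard $\bar\pi=\mathbb E\,\pi$ as undirected edge weights on the atoms with $\mu>0$, and let $\phi=1/(8\log n)$. Starting from a single part, split a part into $W_1,W_2$ whenever
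$$\bar\pi(W_1,W_2)<\phi\min\{\mu(W_1),\mu(W_2)\}.$$
Charge the weight of each split to the side with fewer atoms. Each atom is charged at most $\log n$ times, so the total weight cut is at most $2M\phi\log n=M/4$. Consequently some final part $W$ has at least two atoms.

For any bipartition of $W$, the quantity $\pi(W_1,W_2)$ never exceeds $\min\{\mu(W_1),\mu(W_2)\}$, and its mean is at least $\phi$ times that bound. It is therefore positive with probability at least $\phi$.

Add $R_1,R_2,\dots$ in turn. Suppose the current atoms divide $W$ into $s\ge2$ classes. The next copy joins any given class to another with probability at least $\phi$, so $s$ drops by at least $\phi s/2$ in expectation. After $t$ copies, $\mathbb E[s-1]\le n(1-\phi/2)^t\le1/4$. Thus all of $W$ lies in one atom with probability at least $3/4$. Two vertices from distinct atoms of $W$, in a suitable order, give the required pair. ■

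**2.5 Anchor inequalities.** Add to the edges on offer two formal loops, $e_p$ at $p$ and $e_q$ at $q$. We use a variable $x(e)$ for each edge, and a variable $y(e,e')$ for each ordered pair of edges or loops. A completion $O$ is represented by the incidence vectors of $O$ and of $(O\cup\{e_p,e_q\})^2$. Let $\Pi$ be the convex hull of these points, over all completions of cost at most $\tau$. With $K=(k+2)^2$, every point of $\Pi$ satisfies

$$x,y\ge0,\qquad\textstyle\sum_ex(e)\le k,\qquad\sum_{e,e'}y(e,e')\le K.\tag{2.2}$$

We describe an *attempt* to round a point $(x,y)$ that satisfies (2.2). The attempt keeps a *reference system* $\mathcal N$. This is the input system together with the edges bought so far and some *promised* arcs, which are paid for only at the end.

Some edges are *anchored*. Each of them has a fixed anchor $a(e)$ and a set $P(e)$ as in Section 2.3. Initially only $e_p$ and $e_q$ are anchored, to $p$ and $q$ respectively, and their sets are empty.

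While $\Delta=\Delta(\mathcal N)>0$, the attempt does the following.

1. Apply Lemma 2.3 $O(k^2\log n)$ times to find, without buying it, a set $S$ with $\Delta(\mathcal N+S)\le\Delta/(6n^7)$. If the lemma returns its certificate, then $\Pi$ is empty and we stop. Let $U$ consist of $S$ and of all unbought, unanchored edges that can be anchored in $\mathcal N+S$ to an end of an edge of $S$.
2. If $x(U)\ge1/2$, buy $S$, add it to $\mathcal N$, and anchor the edges of $U\setminus S$ accordingly.
3. Otherwise, either promise a new arc or return a violated inequality, as described below.

An edge belongs to $U$ in at most two executions of Step 2: once when it is anchored and once when it is bought. So Step 2 is executed at most $4k$ times. Each $S$ has $O(k^3\log n)$ edges and costs $O(k^2\log n)\tau$. In particular, there are only $O(k^4\log n)$ anchors.

Step 3 is built from *runs*, which buy nothing. A run constructs a set $R$ of arcs, initially empty. To *apply* a pair $(e,e')$ of anchored edges, we add to $R$ arcs in both directions between $a(e)$ and the ends of $e$, and likewise for $e'$.

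The run proceeds in rounds. At the start of a round, put $\Delta'=\Delta(\mathcal N+R)$. If $\Delta'\le\Delta/n^4$, the run ends. During the round we use three terms.

- A closed set of the current $\mathcal N+R$ is *critical* if its deficit exceeds $(1-\frac1{8k^2})\Delta'$. The round ends when no critical set remains.
- An anchor is *inner* if it lies in every critical set.
- A pair of anchored edges is *useful* if applying it ends the round or makes another anchor inner.

Let $Q$ be the current set of useful pairs, which is found by minimum cut computations. If $y(Q)\ge1/2$, the run makes independent draws, each giving the pair $(e,e')$ with probability $y(e,e')/K$ and nothing with the remaining probability. It applies the first useful pair drawn, recomputes $Q$, and continues. If $y(Q)<1/2$, the run stops and reports the *anchor inequality*

$$x(U)+y(Q)\ge1.\tag{2.3}$$

Since $x(U)<1/2$ in Step 3, the current point violates this inequality.

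LEMMA 2.6. *Inequality (2.3) is valid for $\Pi$.*

*Proof.* Let $O$ be a completion of the input system with cost at most $\tau$ and $O\cap U=\emptyset$. Its unbought edges complete $\mathcal N$ and avoid $S$. Lemma 2.4 gives a subset $O'$ of them with
$$\Delta(\mathcal N+O')\le\Delta/(2n^4)<\Delta'/2 .$$
The edges of $O'$ can be anchored to ends of $S$ and are not in $U$, so they are anchored already.

Split $O'\cup\{e_p,e_q\}$ into the set $I$ of edges with an inner anchor and the set $J$ of the others. Critical sets exist and are deficient, so $e_p\in I$ and $e_q\in J$.

Suppose no pair in $I\times J$ is useful. Then for each $(e,e')\in I\times J$, some set $X_{ee'}$ is still critical after the pair is applied, and avoids $a(e')$. This set contains $a(e)$. So it contains both ends of $e$ and neither end of $e'$.

No edge of $O'$ crosses $X=\bigcup_{e\in I}\bigcap_{e'\in J}X_{ee'}$. Since $|I||J|\le4k^2$, Lemma 2.2 applied in $\mathcal N+R$ shows that $X$ is closed and has deficit at least $\Delta'/2$. This contradicts the bound on $\Delta(\mathcal N+O')$. ■

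**2.6 Rounding.** We now specify Step 3 and pay for the promised arcs.

THEOREM 2.7. *Let $1\le k\le n$, and suppose every edge on offer costs at least $\tau/k$. In expected polynomial time we can either find a completion of cost $O(k^8\log^5n)\tau$, or correctly report that no completion costs at most $\tau$.*

*Proof.* A run has $O(k^2\log n)$ rounds. Inner anchors stay inner during a round, so a round applies $O(k^4\log n)$ pairs. Each application takes at most $2K$ draws in expectation. Hence a run makes $O(k^8\log^2n)$ draws in expectation.

An *experiment* takes a list of $N$ independent draws and uses them for $t$ successive runs, each starting from $R=\emptyset$. It is cut short if the list is exhausted. By Markov's inequality we can choose $N=O(k^8\log^4n)$ so that this has probability at most $1/12$. The experiment *proves* $(v,w)$ if $v\to w$ holds once the arcs from all its runs are added to $\mathcal N$.

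Apply Lemma 2.5 to the outcome of a run with an unlimited supply of draws. For this purpose, replace the outcome of a run that reports an inequality by the single arc $(p,q)$, which leaves no deficient set. We get a pair $(v,w)$, not yet in $\to$, such that an experiment reports an inequality or proves $(v,w)$ with probability at least $3/4-1/12=2/3$.

Step 3 performs $L=\Theta(\log n)$ independent experiments. If one of them reports an inequality, the attempt returns it. Otherwise we choose a pair, not yet in $\to$, that at least half of the experiments prove, and add it to $\mathcal N$ as a promised arc. If there is no such pair, the attempt fails.

Each promise enlarges $\to$, so Step 3 is executed at most $n^2$ times. For a suitable $L$, Hoeffding's inequality and a union bound give the following with probability at least $3/4$: the attempt never fails in Step 3, and every promised arc is proved by an experiment of its own step with probability at least $1/3$.

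When $\Delta(\mathcal N)$ reaches $0$, draw $L$ fresh lists. Buy $P(e)$ for every anchored edge $e$ that occurs in them. Including the purchases of Step 2, the total cost is
$$O(LN+k^3\log n)\,\tau=O(k^8\log^5n)\,\tau .$$
The fresh lists are independent of everything before. So with further probability at least $1-n^2(2/3)^L\ge3/4$, every promised arc is proved by one of the fresh lists, when that list is fed to the experiment of the step that made the promise.

We claim that the purchase is then a completion. Suppose $X$ is deficient in the input system with all purchased edges added. We show by induction that $X$ is deficient in every reference system. Step 2 preserves this, because its edges were purchased.

Consider a promised arc $(v,w)$ and the fresh list that proves it. Every edge $e$ applied in that experiment was anchored in a reference system that precedes the promise, and $P(e)$ was bought. By induction $X$ is deficient in that system, and it remains so when $P(e)$ is added. Hence $X$ does not separate $a(e)$ from the ends of $e$. It follows that $X$ is still deficient after the arcs of the experiment are added, and so $(v,w)$ does not leave $X$. This completes the induction. The last reference system has no deficient set, a contradiction.

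Thus an attempt returns a completion, a violated valid inequality, or a certificate that $\Pi$ is empty, with probability at least $1/2$. We can test whether a purchase is a completion, so we discard failed attempts and repeat. A point that violates (2.2) is separated by (2.2) itself. Fact 1.1 finishes the proof. ■

## 3 Multicommodity Demands

In this section we reduce IP1 to a sequence of systems. Let $f$ be the cut function of the capacity installed so far. Call $X$ *violated* if $f(X)<D(X)$.

Let $T$ be a Gomory–Hu tree for $f$ [6]. This is a tree on $V$, computable in polynomial time, in which deleting any edge $vw$ leaves the two sides of a minimum $v$–$w$ cut. The *pieces* of $X$ are the components of $T[X]$ and of $T[V\setminus X]$. The first lemma is a standard uncrossing argument.

LEMMA 3.1. *Every piece $Q$ of $X$ satisfies $f(Q)\le f(X)$.*

*Proof.* By symmetry assume $Q\subseteq X$. Let $vw$ be a tree edge with $v\in Q$ and $w\notin Q$. Then $w\notin X$. Let $C$ be the side of this edge that contains $w$.

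For any $Y$ with $Q\subseteq Y\subseteq X$, the set $C\setminus Y$ separates $w$ from $v$, so $f(C\setminus Y)\ge f(C)$. The inequality $f(Y\setminus C)+f(C\setminus Y)\le f(Y)+f(C)$ then gives $f(Y\setminus C)\le f(Y)$. Removing all such sets $C$ from $X$, one at a time, leaves $Q$. ■

In particular, every violated set contains a violated subtree of $T$. Sakashita, Makino, Nagamochi and Fujishige [15] established this tree structure in a more general setting and used it to find minimum transversals; see also [9]. We include a proof of the form we need.

LEMMA 3.2. *In polynomial time we can find a set $Z\subseteq V$ that meets every violated set, together with $|Z|$ pairwise disjoint violated sets.*

*Proof.* Root $T$, start with $Z=\emptyset$, and process children before parents. At $v$, test whether some violated set avoids $Z$ and lies in the subtree rooted at $v$. This takes one minimum cut computation per ordered demand pair. If such a set exists, record a violated subtree $Q_v$ inside it and add $v$ to $Z$.

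A violated subtree meets $Z$ as soon as its top vertex has been processed. Hence the final $Z$ meets every violated set, and the top of $Q_v$ is $v$. If $Q_v$ met a set $Q_w$ recorded earlier, then $w$ would lie in $Q_v$. This is impossible, because $w$ was already in $Z$. ■

The main step is the case in which two vertices suffice.

LEMMA 3.3. *Suppose every violated set separates $p$ from $q$. In polynomial time we can construct $\lceil\log n\rceil$ systems with poles $p,q$ and cut function $f$ such that:*

*(i) in each system, every closed set satisfies $b(X)\le\max\{f(X),D(X)\}$;*

*(ii) every violated set $X$ containing $p$ is closed in some system in which $b(X)=D(X)$.*

*Proof.* Let $p=v_0,v_1,\dots,v_r=q$ be the path in $T$, and call $v_{j-1}v_j$ edge $j$. Let $h_j$ be the largest demand of a pair whose tree path uses edge $j$. Consider a set $X$ that contains $p$ and not $q$. Call $j$ a *break* of $X$ if $X$ separates $v_{j-1}$ from $v_j$. We need two facts.

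(a) *Every break $j$ satisfies $h_j\le\max\{f(X),D(X)\}$.* Suppose not, and let $s,s'$ be a pair that defines $h_j$. Since $D(X)<h_j$, these vertices lie on the same side of $X$. Their tree path contains a break, so they lie in different pieces. By Lemma 3.1 both pieces are violated, so each contains a pole. But the pieces are disjoint, and only one pole is on their side of $X$.

(b) *If $X$ is violated, then $h_j\ge D(X)$ for all $j$ from the first break to the last, with equality at the breaks.* Let $s\in X$ and $s'\notin X$ be a pair that defines $D(X)$. Their pieces are violated, so they contain $p$ and $q$ respectively. The tree paths from $p$ to $s$ and from $s'$ to $q$ therefore contain no break. So the tree path from $s$ to $s'$ contains all the breaks and all edges between them. Equality at the breaks follows from (a).

For $\ell=1,\dots,\lceil\log n\rceil$, cut $v_0,\dots,v_r$ into consecutive blocks of $2^\ell$ vertices, of which the last may be shorter. The *middle edge* of a block follows its first $2^{\ell-1}$ vertices, provided the block has more vertices than that.

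If edge $j$ lies inside a block that has a middle edge, let $w_j$ be the minimum of $h$ over the edges from $j$ to the middle edge, inclusive. Otherwise let $w_j=0$. System $\ell$ has
$$b(X)=\sum_jw_j\big([v_{j-1}\in X]-[v_j\in X]\big).$$
Besides the arcs required at the poles, it has an arc from each path vertex to every vertex in an earlier block.

To prove (i), let $X\neq\emptyset,V$ be closed, and let $B$ be the last block that meets $X$. Earlier blocks lie inside $X$ and later blocks lie outside, so only edges inside $B$ contribute to $b(X)$. For each integer $\lambda\ge1$, the edges inside $B$ with $w_j\ge\lambda$ form a subpath. Along this subpath the terms $[v_{j-1}\in X]-[v_j\in X]$ sum to at most $1$, and to $0$ if it contains no break. Summing over $\lambda$ shows that $b(X)$ is at most the largest $w_j$ at a break. Since $w_j\le h_j$, (a) gives (i).

To prove (ii), take the least $\ell$ for which one block contains the ends of all breaks of $X$. Then $X$ is closed in system $\ell$. By the choice of $\ell$, the middle edge of that block lies between the first and last breaks, inclusive. By (b), $w_j=D(X)$ at every break. The signs at the breaks alternate, beginning and ending with $+$, so $b(X)=D(X)$. ■

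We now give the reduction. Take $Z$ from Lemma 3.2; if it is empty, nothing is violated. Join one vertex $p\in Z$ to each of the others by a dummy edge of capacity $D_{\max}$. A violated set and its complement both meet $Z$, so no violated set remains.

Delete the dummy edges one at a time. After $pq$ is deleted, every violated set separates $p$ from $q$. Construct the systems of Lemma 3.3 for the current graph, and complete them one after another. By (ii), once again no set is violated. In all we complete at most $|Z|\lceil\log n\rceil$ systems.

While a system is being completed, $f$ only grows. By (i), each of its deficient sets therefore satisfies

$$\operatorname{def}(X)\le D(X)-f(X)\tag{3.1}$$

for the current $f$. So the unbought part of any solution of IP1 is always a completion.

THEOREM 3.4. *Suppose some optimal solution of IP1 has at most $k$ edges of positive cost. Given $k$, we can find a solution of cost $O(k^9\log^6n)\cdot\mathrm{OPT}$ in expected polynomial time.*

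*Proof.* If $2k>n$, the bound $\beta(G)+1\le n^2$ of [2] suffices. Otherwise buy all edges of cost zero. Each violated set is now crossed by one of at most $k$ edges, so $|Z|\le2k$.

For a given $\tau$, add $\tau/(2k)$ to the cost of each remaining edge. Complete every system by Theorem 2.7, with parameter $2k$. All calls succeed when $\tau\ge2\,\mathrm{OPT}$, and a successful pass costs $O(k^9\log^6n)\tau$. Start with $\tau$ equal to the least positive cost, and double it until a pass succeeds. ■

## 4 General Costs

An optimal solution may have many inexpensive edges. We treat such edges as divisible and round them only once, at the end. Two further families of valid inequalities keep the number of calls to Theorem 2.7 small.

**4.1 Parallel edges.** We first reduce the number of edges. Fix $\tau$, and put $\gamma_j=2^j\tau/(4n^2)$ for $0\le j\le\lceil\log(4n^2)\rceil$.

For each pair of vertices and each $j$, scan the parallel edges of cost at most $\gamma_j$ in decreasing order of $u(e)/c(e)$. Stop when their total cost reaches $\gamma_j$ or none remain. The resulting set $B_j$ costs at most $2\gamma_j$, and has at least the capacity of any set of parallel edges costing at most $\gamma_j$. Replace the parallel edges by one edge for each nonempty set $B_j\setminus\bigcup_{i<j}B_i$, with the capacity of that set and cost $2\gamma_j$.

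Every solution of the new instance gives a solution of the old one at no greater cost. Conversely, if an optimal solution spends $\gamma$ on a pair, take the new edges up to the least $j$ with $\gamma_j\ge\gamma$. They cost at most $4\gamma_j\le8\gamma+4\gamma_0$. So the new optimum is at most $8\,\mathrm{OPT}+\tau/2$, which is at most $\tau$ once $\tau\ge16\,\mathrm{OPT}$.

We now have $m=O(n^2\log n)$. After multiplying all capacities and demands by $m$, we also have $u(e)\ge m$ for every edge.

**4.2 General graphs.**

THEOREM 4.1. *There is a randomized algorithm that, for every instance of IP1, runs in expected polynomial time and returns a feasible solution of cost $O(n^{10/11}\log n)\cdot\mathrm{OPT}$.*

*Proof.* Let
$$k=\big\lceil(n/\log^6n)^{1/11}\big\rceil,\qquad d=\lceil n/k\rceil .$$
Fix $\tau$ and prepare the instance as in Section 4.1. Call an edge *large* if it costs at least $\tau/k$, and *small* otherwise. Let $\Pi$ be the convex hull of the solutions of cost at most $\tau$.

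Given $x\in[0,1]^E$ with $cx\le\tau$, we show how to find either a solution of cost $O(n/k+k^{10}\log^6n)\tau$, or an inequality that is valid for $\Pi$ and violated by $x$. Other points are separated trivially.

*The initial purchase.* Treat each small edge as divisible, at price $c(e)/u(e)$ per unit. Let $z(e)$ denote the capacity bought so far on $e$. Begin with $z(e)=0$ on large edges and
$$z(e)=\min\{u(e),\ \lfloor2d\,u(e)x(e)\rfloor+1\}$$
on small edges. This costs at most $(2d+1)\tau$.

Call a small edge *open* while $z(e)<u(e)$. Since $z$ only grows, an open edge always satisfies

$$z(e)\ge1,\qquad u(e)x(e)\le z(e)/(2d).\tag{4.1}$$

*Few systems.* Apply Lemma 3.2 to obtain $Z$ and disjoint violated sets $X_1,\dots,X_r$, where $r=|Z|$. Let $F_i$ be the set of open edges in $\delta(X_i)$.

Let $O$ be a solution of cost at most $\tau$. Its large edges cross at most $2k$ of the sets $X_i$. For any other $i$, we have $u(O\cap\delta(X_i))>z(\delta(X_i))$. Small edges that are not open are fully bought, so $u(O\cap F_i)>z(F_i)$. Hence the inequality

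$$\sum_{i:\,F_i\ne\emptyset}\ \sum_{e\in F_i}\frac{u(e)}{z(F_i)}\,x(e)\ \ge\ r-2k\tag{4.2}$$

is valid for $\Pi$. By (4.1), its left side is at most $r/2$ at the current point. If $r>4k$, we return (4.2). Otherwise the reduction of Section 3 asks us to complete $O(k\log n)$ systems.

*Completing one system.* We work in phases until $\Delta=0$. At the start of a phase, list the open edges that join different atoms, in decreasing order of remaining capacity $u(e)-z(e)$. Let $H$ be the shortest prefix of the list that has rank $d$ as a graph on the atoms, where the rank is the size of a spanning forest. Let $\theta$ be the remaining capacity of the last edge of $H$. If no such prefix exists, let $H$ be the whole list and $\theta=0$.

For $e\in H$, let $\kappa(e)$ be the minimum cut between the ends of $e$ in the graph on the atoms with edge set $H$ and capacities $z$. As in [1],
$$\sum_{e\in H}z(e)/\kappa(e)\le d .$$
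To see this, repeatedly delete a minimum cut of a nontrivial component. Each deleted edge has $\kappa(e)$ at least the capacity of that cut. So each deletion removes at most $1$ from the sum, and it lowers the rank.

By (4.1), the current point therefore violates

$$\sum_{e\in H}\frac{u(e)}{\kappa(e)}\,x(e)\ge1.\tag{4.3}$$

We show that either the phase can be carried out, or (4.3) is valid for $\Pi$.

Suppose (4.3) is not valid, so that some solution $O$ of cost at most $\tau$ violates it. A deficient set $X$ is a union of atoms, so $\kappa(e)\le z(H\cap\delta(X))$ for each $e\in H\cap\delta(X)$. It follows that $u(O\cap H\cap\delta(X))\le z(H\cap\delta(X))$. With (3.1), this gives

$$\operatorname{def}(X)\le u(O\cap\delta(X))-z(\delta(X))\le\sum_{e\in(O\setminus H)\cap\delta(X)}\big(u(e)-z(e)\big).\tag{4.4}$$

So the unbought part of $O\setminus H$ is a completion. Moreover, a small edge with a positive term in (4.4) comes after $H$ in the list, and that term is at most $\theta$. So the unbought large edges of $O$ alone bring $\Delta$ down to at most $m\theta$.

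The phase has three steps.

1. Apply Theorem 2.7, with the unbought large edges on offer, to the system in which $b(p)$ is lowered and $b(q)$ is raised by $m\theta$. Buying its completion makes $\Delta\le m\theta$ in the unmodified system, at cost $O(k^8\log^5n)\tau$. If $\theta=0$, the system is complete.
2. Apply Lemma 2.3 $O(k^2\log m)$ times, offering only unbought capacity outside $H$, until $\Delta\le\theta/m$. This costs $O(k^3\log n)\tau$.
3. Buy $\Delta$ more units on every edge of $H$. This is possible, because each of these edges still has at least $\theta$ units left. It costs at most $m\tau\Delta/\theta\le\tau$.

By (4.4), Steps 1 and 2 cannot report failure when such an $O$ exists. If either reports failure, then (4.3) is valid, and we return it.

After Step 3, no edge of $H$ crosses a deficient set, so the number of atoms has dropped by at least $d$. Hence a system needs at most $n/d+1\le k+1$ phases. All the systems together cost $O(k^{10}\log^6n)\tau$.

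*The final rounding.* We now have $z(\delta(X))\ge D(X)$ for every $X$, and each large edge is either unbought or fully bought. Keep the large edges fixed. Subject to these cut constraints and $0\le z\le u$, find a vertex that minimizes $\sum_ec(e)z(e)/u(e)$. This takes polynomial time, since the constraints can be separated by minimum cuts.

Jain's uncrossing lemma [10] states that the incidence vectors of the tight cuts, restricted to the support of $z$, are spanned by those of a laminar family of tight sets. A laminar family has fewer than $2n$ members. Hence fewer than $2n$ edges have $0<z(e)<u(e)$, and all of them are small. Buying them whole adds at most $2n\tau/k$.

The total cost is
$$O\big(n/k+k^{10}\log^6n\big)\,\tau=O\big(n^{10/11}\log^{6/11}n\big)\,\tau .$$

The denominators in (4.2) and (4.3) are integers no larger than $u(E)$, so these inequalities have polynomial encoding length. By Fact 1.1, for each $\tau$ we either obtain such a solution or learn that $\Pi$ is empty. The latter cannot happen when $\tau\ge16\,\mathrm{OPT}$. Starting from the least positive cost and doubling, we succeed with some $\tau<32\,\mathrm{OPT}$. ■

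**4.3 Upper bounds on variables.** The model of [2] also allows an edge to be bought several times, up to a given limit.

COROLLARY 4.2. *Theorem 4.1 remains true when each edge $e$ may be bought up to $\nu(e)$ times, with $\nu(e)$ given in binary.*

*Proof.* Let $j$ be the largest integer with $2^j-1\le\nu(e)$. Replace $e$ by parallel edges that stand for $1,2,\dots,2^{j-1}$ copies, and one more that stands for the remaining copies, if there are any. Subsets of these edges represent exactly the multiplicities $0,\dots,\nu(e)$, and $n$ is unchanged. ■
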